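# Echo States of Excitatory Recurrent Networks: Finitely Many Stable Responses for Every Bounded Input and Almost Every Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent network has the echo state property (ESP) for an input if that input determines a unique internal response. Manjunath and Jaeger proved that for an ergodic source this happens with probability 0 or 1. Their law does not say which value occurs, or what the network does when the value is 0. We answer both questions for tanh networks of any size with nonnegative recurrent weights and bounded input, at Lebesgue-almost every value of a common bias.

The main theorem makes no statistical assumption. Fix any bounded input sequence. For almost every bias, finitely many responses attract an open, dense set of initial states of full volume, with error eventually below $\exp(-n/\ln^2 n)$ at time $n$. If the weight matrix is primitive, the mean number of these responses over a bounded interval of biases has an upper bound that depends on the input only through its amplitude. Generic convergence in monotone systems thus extends to arbitrary time dependence, once a null set of parameters is excluded.

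For a bounded ergodic source and almost every bias, the number of responses is almost surely constant and attraction is exponential. The ESP then holds if and only if this number is one, and if and only if the network contracts on average over some finite input window.

**Keywords.** Echo state property, Echo index, Recurrent neural networks, Monotone dynamical systems, Nonautonomous dynamical systems, Generic convergence.

## 1 Introduction

This article asks how many different responses a recurrent network can sustain under one input signal. We show that for excitatory networks the number of observable responses is typically finite, however irregular the signal is.

The question comes from reservoir computing, where a fixed recurrent network is driven by a signal and a readout is trained on its states. The standard requirement for this procedure is the *echo state property* (Jaeger, 2001). Its classical sufficient conditions constrain the weights and apply to all inputs in a given range (Buehner and Young, 2006; Yildiz et al., 2012). Manjunath and Jaeger (2013) attached the property to a single input sequence: it holds if the driven system has exactly one entire solution. They proved a 0–1 law for ergodic sources, and they proposed to verify the ESP by averaging a bound on the one-step contraction along the input.

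This leaves two matters open. First, contraction on average is only a sufficient condition. A network might forget its initial state so slowly that no such test detects it. Second, the failure of the ESP carries little information. It could mean two reproducible responses, infinitely many, or chaos. Ceni et al. (2020) introduced the *echo index* to count simultaneously stable responses. To use such an index as a description of the whole dynamics, one needs to know that finitely many stable responses account for almost all initial states.

We settle both matters for the networks

$$x_{n+1}=(1-a)x_n+a\tanh\big(Wx_n+W^{in}u_n+b\mathbf 1\big),\qquad 0<a\le 1, \tag{1}$$

where the $N\times N$ matrix $W$ has nonnegative entries, $W^{in}$ is arbitrary, the input is bounded, and $b\in\mathbb R$ is a bias common to all neurons. There is no restriction on the norm or the spectral radius of $W$. The *results* are as follows.

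- **A single input (Theorem 3.1).** For every bounded input and almost every $b$, finitely many responses attract an open set of initial states of full volume, at a nearly exponential rate. If $W$ is primitive, the integral of their number over a bounded interval of biases is bounded uniformly over all inputs of a given amplitude.
- **An ergodic source (Theorems 4.1 and 4.2).** For every bounded ergodic source and almost every $b$, these responses are exponentially attracting entire solutions, and their number is almost surely a constant $k(b)$. The ESP is equivalent to $k(b)=1$, and to contraction on average over a finite window. Whenever it holds at such a bias, it survives small changes of the weights and of the input statistics.

The exceptional set of biases depends on the input or source, and it can be nonempty.

The closest earlier results belong to the theory of monotone dynamical systems. Hirsch (1985) proved that almost every bounded orbit of an autonomous irreducible cooperative system approaches the set of equilibria, and he applied this theory to neural networks (Hirsch, 1989). Poláčik and Tereščák (1992) proved generic convergence to cycles for smooth strongly monotone maps, which covers periodic forcing. Under almost periodic forcing, limiting motions need no longer be almost periodic (Shen and Yi, 1998).

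For more general forcing, the convergence and finiteness theorems that we know use additional structure. Examples are sublinearity (Chueshov, 2002), white noise with a mixing Markov process (Flandoli et al., 2017), independent absolutely continuous noise (Araújo, 2000), and one dimension with negative Schwarzian derivative (Jäger, 2003). We know of no earlier generic convergence theorem for multistable monotone systems under arbitrary forcing. Our Theorem 3.1 is stated for a general class of smooth monotone systems and assumes no recurrence in time.

The *method* rests on a budget. The state at any time is a bounded increasing function of the bias, so its total sensitivity to the bias is bounded independently of time. This forces most responses to be stable. A barely stable response may have a thin basin, but it is then very sensitive to the bias. We show that, on average, basin volume times sensitivity is bounded below. Each stable response therefore uses a fixed share of the budget, and only finitely many fit.

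Drawing almost-everywhere conclusions from a monotone parameter is familiar from Kotani's theory of linear cocycles (Kotani, 1984; Avila and Krikorian, 2015). We also use the contraction of positive matrices (Birkhoff, 1957), the resulting collapse of unordered pairs of orbits (Poláčik and Tereščák, 1992), and the selection of good times due to Pliss (1972). To our knowledge, the way these are combined to count responses is new.

Section 2 defines stable responses and collects their basic properties. Section 3 proves the finiteness theorem for a single input. Section 4 treats ergodic sources and the ESP. Two auxiliary proofs are in the Appendix.

## 2 Stable responses w.r.t. an input

We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for the induced matrix norm, and $\mathbf 1$ for the vector of ones. Inequalities between vectors or matrices are entrywise. For $A\ge0$ we have $\|A\|=|A\mathbf 1|$.

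The bias ranges over a compact interval $J$, and the state space is $X=[-2,2]^N$. All entire solutions of (1) in $X$ lie in $[-1,1]^N$, so the larger cube does not affect the ESP. Given maps $g_n:J\times X\to X$, we write

$$\phi_b(n,t,\cdot)=g_{n-1}(b,\cdot)\circ\cdots\circ g_t(b,\cdot).$$

**Definition 2.1.** A sequence of $C^1$ maps $g_n:J\times X\to X$, $n\ge0$, with Jacobians $A_n(b,x)=D_xg_n(b,x)$, is an *excitatory system* if there are constants $L\ge2$ and $p\in\mathbb N$ such that the following hold for all $n,b,x,y$.

- **(E1)** The point $g_n(b,x)$ has distance at least $1/L$ from the boundary of $X$.
- **(E2)** $\|A_n(b,x)\|\le L$ and $0\le A_n(b,y)\le e^{L|x-y|}A_n(b,x)$.
- **(E3)** $\partial_bg_n(b,x)\ge L^{-1}\mathbf 1$.
- **(E4)** For a fixed ordered partition of the coordinates, the matrices $D_x\phi_b(n+p,n,x)$ are block lower triangular. Each diagonal block is either always zero, or always has all its entries at least $1/L$.

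The system is *primitive* if there is only one block and it is nonzero.

Condition (E4) does not restrict the wiring of the network (1).

**Proposition 2.1.** *If $W\ge0$ and the input is bounded, then (1) is an excitatory system. The constants $L$ and $p$ depend only on $a,W,W^{in},J$ and a bound on $|u_n|$. The system is primitive if some power of $(1-a)I+aW$ has only positive entries.*

*The unit-time maps of $\dot x=-x+\tanh(Wx+W^{in}u(t)+b\mathbf 1)$, with $W\ge0$ and $u$ bounded and measurable, also form an excitatory system.*

The verification is in the Appendix. From now on we consider an excitatory system.

A *response* at bias $b$, starting at time $t\ge0$, is a sequence $x_n=\phi_b(n,t,x_t)$, $n\ge t$. Along it we put

$$M_{n,s}=A_{n-1}(b,x_{n-1})\cdots A_s(b,x_s),\qquad M_{s,s}=I,$$

and

$$\xi_n=\sum_{s=t+1}^{n}M_{n,s}\mathbf 1,\qquad S_n=\sum_{r=t+1}^{n}|\xi_r|,\qquad \eta_s=\sum_{n\ge s}\|M_{n,s}\|\in[1,\infty].$$

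Thus $\xi_n$ measures the effect of all earlier perturbations on time $n$, while $\eta_s$ measures the effect of one perturbation at time $s$ on all later times. Since the matrices are nonnegative,

$$\frac1N\sum_{s=t+1}^n\|M_{n,s}\|\le|\xi_n|\le\sum_{s=t+1}^n\|M_{n,s}\|. \tag{2}$$

**Definition 2.2.** A response is *stable* if $S_n=o(n\ln^2n)$. Two responses at the same bias *merge* if $\sum_n|x_n-y_n|<\infty$, the sum being taken over the times at which both are defined. Merging is an equivalence relation. We denote by $k(b)$ the number of equivalence classes of stable responses, with all starting times allowed.

The next two lemmas justify the word "stable".

**Lemma 2.1.** *Along any response, for $t<s\le n$,*

$$\|M_{n,s}\|\le S_n\exp\big(-(n-s)^2/S_n\big). \tag{3}$$

*If the response is stable, then $\eta_s<\infty$ for every $s\ge t$, and for all large $s$,*

$$\sum_{n\ge2s}\|M_{n,s}\|\le1,\qquad \eta_s\le2\sum_{n=s}^{2s-1}\|M_{n,s}\|\le s^2. \tag{4}$$

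**Proof.** For $r>t$ we have $\xi_r\ge\mathbf 1$ and

$$A_r(b,x_r)\,\xi_r=\xi_{r+1}-\mathbf 1\le\big(1-|\xi_{r+1}|^{-1}\big)\xi_{r+1}.$$

Hence

$$M_{n,s}\mathbf 1\le M_{n,s}\xi_s\le\exp\Big(-\sum_{r=s+1}^n|\xi_r|^{-1}\Big)\xi_n .$$

By the Cauchy–Schwarz inequality, the sum in the exponent is at least $(n-s)^2/S_n$. This proves (3).

Suppose that the response is stable. For large $s$ and $n\ge2s$, the right side of (3) is at most $n\ln^2n\,\exp(-n/(4\ln^2n))$, which is summable in $n$. This gives the first inequality of (4). The second follows because $\|M_{s,s}\|=1$. The third follows because the sum in it is at most $S_{2s}$. Finiteness of $\eta_s$ for the remaining $s$ follows from $\eta_s\le1+L\eta_{s+1}$. ■

To compare two responses $x,y$ at the same bias from a time $s$ on, put

$$\Delta_n=\sum_{r=s}^{n-1}|y_r-x_r|.$$

Let $\bar A_r$ be the average of $A_r(b,\cdot)$ over the segment from $x_r$ to $y_r$. A superscript $y$ will mark quantities computed along $y$. By (E2),

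$$y_n-x_n=\bar A_{n-1}\cdots\bar A_s(y_s-x_s),\qquad 0\le\bar A_{n-1}\cdots\bar A_s\le e^{L\Delta_n}M_{n,s}, \tag{5}$$

and

$$e^{-L\Delta_n}M_{n,r}\le M^y_{n,r}\le e^{L\Delta_n}M_{n,r}\qquad(s\le r\le n). \tag{6}$$

In particular, (5) shows that the dynamics preserves the order of states.

**Lemma 2.2.** *Let $x$ be a stable response.*

*(i) If $|y_s-x_s|\le1/(3L\eta_s)$, then $\Delta_\infty\le1/L$. In particular, $y$ merges with $x$.*

*(ii) If $y$ merges with $x$, then $y$ is stable, and $|y_n-x_n|\le\exp(-n/\ln^2n)$ for all large $n$.*

**Proof.** (i) If $\Delta_n\le1/L$, then (5) gives $\Delta_{n+1}\le e\,\eta_s|y_s-x_s|\le1/L$. The claim follows by induction.

(ii) For a fixed $s$ and $n>s$, the terms $M_{n,r}\mathbf 1$ with $r\le s$ add up to at most a constant times $M_{n,s+1}\mathbf 1$. Stability is therefore unaffected by discarding an initial piece of a response. By (6), $y$ is stable. The rate follows from (5) and (3), since $(n-s)^2/S_n$ eventually exceeds every fixed multiple of $n/\ln^2n$. ■

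Consequently, for each starting time, the states that produce a response in a given stable class form an open subset of $X$. Every stable class thus contains a response that starts from a point with rational coordinates. We call such responses *rational*. There are countably many of them, so $k$ is a Borel function of $b$.

### 2.1 Some remarks on what can be expected

Three examples explain the form of the theorems below.

*Some biases must be excluded.* The neuron $x_{n+1}=\tanh(x_n+b)$ has the ESP at $b=0$. Its nonzero responses decay only like $n^{-1/2}$, and every iterate of the map has slope one at the origin. It has no stable response, and it does not contract on average over any window.

*An exponential rate is impossible for general inputs.* Take $x_{n+1}=\tanh(x_n+u_n+b)$. Let $u_n=-r_i$ for $n_i\le n<n_{i+1}$, where $n_{i+1}/n_i\to\infty$ and $\{r_i\}$ is dense in $J$. For any $b\in J$, choose a subsequence with $r_i\to b$. During these blocks, all responses spend a fraction of time tending to one in any given neighborhood of the origin, where the slope is close to one. Hence $\limsup_n n^{-1}\ln|x_n-y_n|=0$ whenever $x_0\neq y_0$, for every $b\in J$.

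*Excitatory networks can contain complicated dynamics.* Any real matrix can be written as $W_+-W_-$, where $W_+$ and $W_-$ have positive entries. Consider the doubled network with weights

$$\begin{pmatrix}W_+&W_-\\W_-&W_+\end{pmatrix},\qquad\begin{pmatrix}W^{in}\\-W^{in}\end{pmatrix}.$$

At $b=0$ it leaves the set of states $(x,-x)$ invariant, and there it reproduces the original network. This standard doubling is in the spirit of Smale (1976). It shows that a simple description can be expected only for typical initial states.

## 3 A finiteness law for a single input

We write $\xi_n(t,y,b)$ and $S_n(t,y,b)$ for the quantities along the response that starts from $y$ at time $t$. We also put

$$\tau(t,y,b)=\liminf_{n\to\infty}\frac{S_n(t,y,b)}{n}.$$

The first lemma is the budget described in the Introduction.

**Lemma 3.1.** *For every $t\ge0$, $y\in X$ and $n>t$,*

$$\int_J|\xi_n(t,y,b)|\,db\le4NL,\qquad\int_J\tau(t,y,b)\,db\le4NL. \tag{7}$$

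*Moreover, the response from $y$ at time $t$ is stable for almost every $b$.*

**Proof.** The chain rule and (E3) give

$$\partial_bx_n=\sum_{s=t+1}^nM_{n,s}\,\partial_bg_{s-1}(b,x_{s-1})\ge L^{-1}\xi_n .$$

Each of the $N$ coordinates of $x_n$ stays in an interval of length 4. Integrating over $b$ gives the first bound. Hence $\int_JS_n\,db\le4NLn$, and Fatou's lemma gives the second.

The series $\sum_iS_{2^i}/(2^ii^2)$ has a finite integral over $J$, so its terms tend to zero for almost every $b$. Since $S_n$ increases with $n$, this implies stability. ■

Lemma 2.2 places a ball of radius of order $1/\eta_s$ in the basin of a stable response. Its volume is of order $\eta_s^{-N}$, which is too small for counting. We now show that, at a positive fraction of times, the basin can be thin in only one direction. Let $I_i=\{2^i,\dots,2^{i+1}-1\}$.

**Lemma 3.2.** *Suppose that all entries of all $A_n(b,x)$ are at least $1/L$. There are $d,v>0$, depending only on $N$ and $L$, with the following property. For every stable response $x$ and all large $i$, there are at least $d\,2^i$ times $s\in I_i$ at which the closed set*

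$$V_s=\Big\{y\in X:\ \sum_{n\ge s}|\phi_b(n,s,y)-x_n|\le 2/L\Big\}$$

*has volume at least $v/\eta_s$.*

**Proof.** Put $\theta=1-L^{-4}$ and $\gamma=-\frac12\ln\theta$.

*Step 1: good times.* Let $t$ be the starting time of $x$, and let $w_n=M_{n,t}\mathbf 1$. Every coordinate of $w_{n+1}$ lies between $|w_n|/L$ and $L|w_n|$. Hence $\mathbf 1\le L^2w_s/|w_s|$, and

$$\|M_{n,s}\|\le L^2|w_n|/|w_s|.$$

Put $\beta_n=\ln|w_n|-\gamma n$ and $\beta_s^*=\sup_{n\ge s}\beta_n$. The supremum is finite by Lemma 2.1. Call $s$ *good* if $\beta_s=\beta^*_s$. At a good time,

$$\|M_{n,s}\|\le L^2\theta^{-(n-s)/2}\qquad\text{for all }n\ge s. \tag{8}$$

If $s$ is not good, then $\beta^*_s=\beta^*_{s+1}$. If $s$ is good, then

$$\beta_s^*-\beta^*_{s+1}\le\beta_s-\beta_{s+1}\le\gamma+\ln L.$$

For large $i$ and $n\ge2^{i+1}$, (4) gives $|w_n|\le|w_{2^i}|$. Therefore

$$\beta^*_{2^{i+1}}\le\beta_{2^i}-\gamma2^i\le\beta^*_{2^i}-\gamma2^i.$$

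So $I_i$ contains at least $d\,2^i$ good times, where $d=\gamma/(\gamma+\ln L)$.

*Step 2: a point of the basin on every nearby line.* Let $s>t$ be good, and put

$$\rho=\frac{1-\sqrt\theta}{6eL^3}.$$

Fix $q\in\mathbb R^N$ with $|q|\le\rho$ and last coordinate zero. Consider the responses starting at time $s$ from the points $x_s+q+h\mathbf 1$, where $|h|\le2\rho$. These points lie in $X$ by (E1).

The values of $h$ for which the response at some time exceeds $x$ in every coordinate form a relatively open set containing $2\rho$. Those for which it is at some time below $x$ in every coordinate form a relatively open set containing $-2\rho$. The two sets are disjoint, because positive matrices preserve strict order. By connectedness, some $h$ belongs to neither. Let $y$ be the corresponding response.

No difference $y_n-x_n$ is strictly positive or strictly negative, and $|y_s-x_s|\le3\rho$. Lemma A.1, together with (5) and (8), gives

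$$|y_n-x_n|\le2\theta^{n-s}\,e^{L\Delta_n}\|M_{n,s}\|\cdot3\rho\le6\rho L^2e^{L\Delta_n}\theta^{(n-s)/2}.$$

By the choice of $\rho$, induction yields $\Delta_n\le1/L$ for all $n$. Thus $y$ is stable, and $\eta^y_s\le e\,\eta_s$ by (6).

*Step 3: thickness.* The points $y_s+h'\mathbf 1$ with $|h'|\le1/(9L\eta_s)$ lie in $X$, since $3\rho+1/(9L)\le1/L$. Lemma 2.2(i), applied to $y$, shows that they belong to $V_s$.

So $V_s$ contains a segment of parameter length $2/(9L\eta_s)$ on each of the lines $x_s+q+\mathbb R\mathbf 1$. The linear map $(q,h)\mapsto q+h\mathbf 1$ preserves volume. Fubini's theorem gives the claim with $v=2(2\rho)^{N-1}/(9L)$. ■

We can now prove the main result.

**Theorem 3.1.** *Let $\{g_n\}$ be an excitatory system, for instance the network (1) with $W\ge0$ and any bounded input. For almost every $b\in J$ the following hold.*

*(i) $1\le k(b)<\infty$.*

*(ii) Let $x^1,\dots,x^{k(b)}$ represent the stable classes. For every starting time, there is an open, dense subset of $X$ of full volume such that each response $y$ starting in it satisfies, for some $j$,*

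$$|y_n-x^j_n|\le\exp(-n/\ln^2n)\qquad\text{for all large }n.$$

*(iii) A response whose distance from a stable response tends to zero merges with it. In particular, no two of the $x^j$ converge to each other.*

*If the system is primitive, then moreover*

$$\int_Jk(b)\,db\le C(N,L,p). \tag{9}$$

**Proof.** *Step 1: typical responses are stable.* Lemma 3.1 and Fubini's theorem show that almost every $b$ has the following two properties:

- For every starting time, almost every state produces a stable response.
- Every rational response is stable and has $\tau<\infty$.

With Lemma 2.2, this proves $k(b)\ge1$, and it proves (ii) once $k(b)$ is known to be finite.

For (iii), we may replace the stable response by a rational response $x$ in its class. By (4) and (2),

$$\sum_{t<s\le n/2}\eta_s\le2NS_n+O(1).$$

Since $\tau<\infty$, it follows that $\liminf_s\eta_s<\infty$. A response converging to $x$ therefore satisfies the hypothesis of Lemma 2.2(i) at some time.

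*Step 2: reduction to $p=1$.* The maps $\phi_b(pn+p,pn,\cdot)$ form an excitatory system with $p=1$, whose constant depends only on $L$ and $p$. A stable response, sampled at the multiples of $p$, is stable for this system, because the sums that define stability only lose terms. Responses that do not merge still do not merge after sampling, because each map is $L$-Lipschitz. It is thus enough to bound $k(b)$ when $p=1$.

*Step 3: counting in a single block.* If the block is zero, all responses merge. Otherwise Lemma 3.2 applies. Define

$$Q_i(b)=4^{-i}\sum_{s\in I_i}\ \int_X\ \sum_{n\in I_{i+1}\cup I_{i+2}}|\xi_n(s,y,b)|\,dy,\qquad Q(b)=\liminf_{m\to\infty}\frac1m\sum_{i=1}^mQ_i(b).$$

There are $6\cdot4^i$ pairs $(s,n)$ in $Q_i$. By (7) and Fatou's lemma,

$$\int_JQ(b)\,db\le24NL\,4^N. \tag{10}$$

Fix $b$ and a stable response $x$. Put

$$H_i=2^{-i}\sum_{s\in I_i}\eta_s\ \ge1.$$

Let $i$ be large, $s\in I_i$ and $y\in V_s$. By (6), $M^y_{n,r}\ge e^{-2}M_{n,r}$ for $s\le r\le n$. Using (2) and then (4), we obtain

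$$\sum_{n\in I_{i+1}\cup I_{i+2}}|\xi_n(s,y,b)|\ \ge\ \frac1{e^2N}\sum_{r\in I_{i+1}}\sum_{n=r}^{2r-1}\|M_{n,r}\|\ \ge\ \frac{2^iH_{i+1}}{e^2N}. \tag{11}$$

On the other hand, Lemma 3.2 and the Cauchy–Schwarz inequality give

$$\sum_{s\in I_i}\operatorname{vol}(V_s)\ \ge\ v\,\frac{(d\,2^i)^2}{\sum_{s\in I_i}\eta_s}\ =\ \frac{vd^2\,2^i}{H_i}. \tag{12}$$

By (11) and (12), the sets $V_s$ belonging to $x$ contribute at least $c_0H_{i+1}/H_i$ to $Q_i(b)$, where $c_0=vd^2/(e^2N)$.

The ratios $H_{i+1}/H_i$ may fluctuate, since the input is arbitrary. Their product telescopes, however. For any large $i_0$, the inequality of arithmetic and geometric means gives

$$\frac1m\sum_{i=i_0}^{i_0+m-1}\frac{H_{i+1}}{H_i}\ \ge\ \Big(\frac{H_{i_0+m}}{H_{i_0}}\Big)^{1/m}\ge\ H_{i_0}^{-1/m}\ \longrightarrow\ 1 .$$

Now take $\ell$ stable responses from different classes. At each time $s$ their sets $V_s$ are disjoint, so their contributions add. Hence $Q(b)\ge c_0\ell$. It follows that $k(b)\le Q(b)/c_0$ for every $b$. Together with (10) and Step 2, this proves (9), and it proves (i) for a single block.

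*Step 4: several blocks.* We use induction on the number of blocks. Write $x=(x',x'')$, where $x''$ is the last block. The coordinates $x'$ evolve on their own, as an excitatory system with fewer blocks.

For each starting time $t$ and rational point $q$, let $z_n^{t,q}(b)$ be the corresponding response of this smaller system. It is $C^1$ and nondecreasing in $b$. Therefore the maps

$$g_n^{t,q}(b,x'')=g_n''\big(b,z_n^{t,q}(b),x''\big),\qquad n\ge t,$$

form an excitatory system with one block. Here $g_n''$ is the last block of $g_n$, and the restriction to $n\ge t$ does not affect Step 3. For almost every $b$, the smaller system and all of the countably many systems $g^{t,q}$ have finitely many stable classes. Fix such a $b$, and fix a finite list of pairs $(t,q)$ that represent the stable classes of the smaller system.

Let $x$ be a stable response of the full system. The matrices $M_{n,s}$ are nonnegative and block triangular, so $x'$ is stable. It merges with some $z=z^{t,q}(b)$ from the list. By Lemma 2.2(ii) and (4), for large $s$,

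$$|z_s-x_s'|\le\exp(-s/\ln^2s)\le\frac1{3L\eta_s},$$

where $\eta_s$ is computed along the full response $x$. So the response starting from $(z_s,x''_s)$ at time $s$ merges with $x$ and is stable. Its last block is then a stable response of $g^{t,q}$.

The class of $x$ is thus determined by a pair $(t,q)$ from the list and a stable class of $g^{t,q}$. There are finitely many such choices. ■

By (ii) and (iii), the value of $k(b)$ does not depend, for almost every $b$, on the details of Definition 2.2. It is the number of asymptotically distinct responses that attract a set of positive volume from some starting time.

The theorem also rules out slow washout of the initial state.

**Corollary 3.1.** *For an excitatory system and almost every $b$, if $\operatorname{diam}\phi_b(n,0,X)\to0$, then $\operatorname{diam}\phi_b(n,0,X)\le\exp(-n/\ln^2n)$ for all large $n$.*

**Proof.** The responses from the corners $\pm2\cdot\mathbf 1$ enclose all others, and they are stable for almost every $b$. Apply Theorem 3.1(iii) and Lemma 2.2(ii). ■

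## 4 Necessary and sufficient conditions for the ESP in an excitatory RNN

We return to the network (1) with $W\ge0$. Let the input take values in a compact set $U\subset\mathbb R^K$. Its law $P$ on $\Omega=U^{\mathbb Z}$ is assumed to be invariant and ergodic under the shift $\sigma$. We write $\omega=\{u_n\}$ and, for a fixed bias, $\phi_\omega(n,t,\cdot)$.

An *entire solution* is a sequence in $X$ that satisfies (1) for all $n\in\mathbb Z$. Following Manjunath and Jaeger (2013), the network has the *ESP w.r.t. $\omega$* if it has exactly one entire solution. By their Lemma 2.1, the values of the entire solutions at time $n$ form the nonempty set $\bigcap_{t<n}\phi_\omega(n,t,X)$. We use the ergodic theorems of Birkhoff and Kingman in their standard forms (Krengel, 1985).

The first theorem describes the dynamics on both sides of the 0–1 law.

**Theorem 4.1.** *Let $W\ge0$, and let $P$ be an ergodic source with values in a compact set. For almost every $b\in J$ there is an integer $k(b)\ge1$ such that the following hold for $P$-almost every $\omega$.*

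*(i) There are exactly $k(b)$ stable classes, and they are represented by entire solutions $\vartheta^1,\dots,\vartheta^{k(b)}$.*

*(ii) For every starting time, each state in an open, dense set of full volume produces a response that converges exponentially to one of the $\vartheta^j$.*

*(iii) The set $\Theta(\omega)=\{\vartheta^1_0,\dots,\vartheta_0^{k(b)}\}$ is a measurable function of the past input $(\dots,u_{-2},u_{-1})$.*

*In the primitive case, (9) holds with the same constant for all such sources on $U$.*

**Proof.** We apply Section 3 to each $\omega$ and use Fubini's theorem. For almost every $b$, the following then hold almost surely: there are finitely many stable classes, almost every state produces a stable response, and every rational response is stable with $\tau<\infty$. Fix such a $b$. The number of stable classes is measurable and shift invariant, so it is almost surely a constant $k=k(b)$. Integrating (9) over $\omega$ proves the last assertion.

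*Step 1: construction of the entire solutions.* Define

$$T(\omega,x)=(\sigma\omega,\phi_\omega(1,0,x)),\qquad\eta(\omega,x)=\sum_{n\ge0}\|D_x\phi_\omega(n,0,x)\|.$$

Let $\mathcal M$ be the set of ergodic $T$-invariant probability measures $\mu$ with marginal $P$ and $\int\eta\,d\mu<\infty$. We write $\mu_\omega$ for their fiber measures. Since $\sigma$ is invertible, $\phi_\omega(1,0,\cdot)$ carries $\mu_\omega$ to $\mu_{\sigma\omega}$.

For $\mu\in\mathcal M$ and $\mu$-almost every $(\omega,x)$, (2) and Birkhoff's theorem give

$$S_n\le\sum_{s=1}^n\eta\big(T^s(\omega,x)\big)=O(n).$$

The response from $x$ is therefore stable. By (3) and (5), every response that merges with it does so exponentially.

For $\mu,\mu'\in\mathcal M$, possibly equal, the measure $\int\mu_\omega\otimes\mu'_\omega\,dP$ is invariant under the motion of pairs of states. By Poincaré recurrence, almost every pair whose distance tends to zero consists of equal points. So the restriction of $\mu_\omega$ to each of the $k$ stable classes is zero or a point mass. If $\mu_\omega$ and $\mu'_\omega$ both charge a class, they do so at the same point. Distinct ergodic measures are mutually singular, so $\mathcal M$ has at most $k$ elements.

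Let $\Theta(\omega)$ be the union of the supports of the $\mu_\omega$, $\mu\in\mathcal M$. It has at most one point in each stable class. Almost surely, $\phi_\omega(1,0,\cdot)$ maps $\Theta(\omega)$ onto $\Theta(\sigma\omega)$. It does so injectively, since distinct points of $\Theta(\omega)$ do not merge. The points of $\Theta(\omega)$ thus lie on entire solutions.

*Step 2: every class is represented.* Let $\omega$ be generic for $P$, and let $x$ be a rational response in a given stable class. Choose a sequence of times $n$ along which $S_n/n\to\tau<\infty$ and the empirical measures of the points $(\sigma^s\omega,x_s)$, $s\le n$, converge. The limit $\nu$ is $T$-invariant and has marginal $P$.

For each $\ell$, the function $\sum_{r=0}^{\ell}\|D_x\phi_\omega(r,0,x)\|$ is continuous on $\Omega\times X$. By (2), its sum along our orbit up to time $n$ is at most $NS_n+O(1)$. Its $\nu$-integral is therefore at most $N\tau$. Letting $\ell\to\infty$ gives $\int\eta\,d\nu<\infty$.

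Almost all ergodic components of $\nu$ have marginal $P$, because $P$ is ergodic. They therefore belong to $\mathcal M$. Thus $\mathcal M$ is nonempty, and $\nu$ is carried by the graph of $\Theta$.

By Lusin's theorem, there are a compact set $\Omega_0$ of positive probability and a number $R$ such that, on $\Omega_0$, the set $\Theta$ varies continuously and $\eta\le R$ at its points. These choices do not depend on our $\omega$, so we may assume that $\omega$ visits $\Omega_0$ with positive frequency. The closed set

$$\big\{(\omega',y):\ \omega'\in\Omega_0,\ \operatorname{dist}(y,\Theta(\omega'))\ge1/(3LR)\big\}$$

has $\nu$-measure zero. Our orbit therefore visits it with frequency zero along the chosen times. Hence, at some time $s$ with $\sigma^s\omega\in\Omega_0$, the state $x_s$ is within $1/(3LR)$ of $\Theta(\sigma^s\omega)$. By Lemma 2.2(i), $x$ merges with one of the entire solutions from Step 1. This proves (i) and (ii), with negative starting times covered by stationarity.

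*Step 3: dependence on the past.* Let $m$ be normalized volume on $X$. By (ii), the Cesàro averages of $T^n_*(P\times m)$ converge weakly to a convex combination $\bar\mu$ of the measures in $\mathcal M$. All its coefficients are positive, because every basin has positive volume. Hence $\Theta(\omega)=\operatorname{supp}\bar\mu_\omega$.

For a continuous function $\psi$ on $X$, it follows that the uniformly bounded functions

$$\omega\mapsto\frac1n\sum_{r=1}^n\int_X\psi\big(\phi_\omega(0,-r,y)\big)\,dm(y)$$

converge weakly in $L^2(P)$ to $\int\psi\,d\bar\mu_\omega$. They depend only on the past input, and so does their limit. This proves (iii). ■

We can now decide which side of the 0–1 law occurs. Define

$$\Lambda_n(u_0,\dots,u_{n-1})=\max_{x\in X}\|D_x\phi_\omega(n,0,x)\|,\qquad\lambda(b)=\inf_{n\ge1}\frac1n\,E[\ln\Lambda_n],$$

where the value $-\infty$ is allowed. By Kingman's theorem, $n^{-1}\ln\Lambda_n\to\lambda(b)$ almost surely.

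**Theorem 4.2.** *Let $W\ge0$, and let $P$ be an ergodic source with values in a compact set $U$. For almost every $b\in J$, the following are equivalent.*

*(a) The network has the ESP with probability one.*

*(b) $k(b)=1$.*

*(c) $E[\ln\Lambda_n]<0$ for some $n$.*

*(d) For some $n$, the ESP holds almost surely for all networks (1) with sufficiently close weights and bias, of any signs, and all ergodic sources on $U$ whose law of $(u_0,\dots,u_{n-1})$ is sufficiently close to that under $P$ in the weak topology.*

*Moreover, if $J_1\subset J$ is the set of biases at which (a) holds, then*

$$\int_{J_1}\frac{db}{|\lambda(b)|}\le4NL. \tag{13}$$

**Proof.** Let $b$ be as in the proof of Theorem 4.1. That theorem gives (a) ⇒ (b), and (d) ⇒ (a) is trivial.

(b) ⇒ (c). By (E1), $\phi_\omega(1,0,X)$ lies in the interior of $X$. The basin of the single stable class is dense at time 1. It therefore contains a point above this set and a point below it. Since order is preserved,

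$$\sum_n\operatorname{diam}\phi_\omega(n,0,X)<\infty.$$

Compare all responses with the one that starts from the origin at time 0. By (6), $\Lambda_n\le C(\omega)\|M_{n,1}\|$, with $M_{n,1}$ computed along that response. Applying (3) at times where $S_n/n\to\tau(0,0,b)$ gives

$$\lambda(b)\le-1/\tau(0,0,b)<0\qquad\text{almost surely}.$$

This proves (c). It also gives $1/|\lambda(b)|\le E[\tau(0,0,b)]$, so (13) follows from (7).

(c) ⇒ (d). For large $R$, the function $\max(\ln\Lambda_n,-R)$ has negative expectation. It is jointly continuous in the inputs, weights and bias. So (c) persists under the perturbations described in (d).

It remains to recall why (c) implies the ESP for any network and any ergodic source. By Kingman's theorem, $\operatorname{diam}\phi_\omega(n,0,X)\le4\Lambda_n\to0$ almost surely. By stationarity, $\operatorname{diam}\phi_\omega(0,-n,X)\to0$ in probability. These sets are nested, so the convergence is almost sure. The same holds at every time, and the entire solution is unique. ■

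The implication (c) ⇒ (a) is the classical principle of contraction on average (Elton, 1990). Its case $n=1$ underlies the test proposed by Manjunath and Jaeger (2013). The new part is the converse. For an excitatory network and almost every bias, the ESP, when it holds, is always certified by input statistics of some finite order.

Inequality (13) bears on the practice of tuning a reservoir close to instability to lengthen its memory. The number $1/|\lambda(b)|$ is the asymptotic forgetting time. For every ergodic source on $U$, the biases at which the ESP holds with forgetting time above $T_0$ have total length at most $4NL/T_0$.

## 5 Conclusion

An excitatory network under a bounded input has, for almost every bias, finitely many stable responses that capture almost all initial states. No stationarity or recurrence of the input is needed. For ergodic sources, this refines the 0–1 law to an integer $k(b)$, and it gives a necessary and sufficient statistical condition for the ESP.

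The results have definite limits. The constant in (9) grows at least exponentially with $N$, and we have no a priori bound on the window in Theorem 4.2(c). The proofs use the order structure throughout, so they do not cover general reservoirs with weights of both signs. For those networks we leave open whether the ESP implies contraction on average for almost every choice of weights.

## A Appendix: Auxiliary proofs

**Proof of Proposition 2.1.** The map in (1) sends $X$ into $[-2+a,2-a]^N$, which gives (E1). Its derivatives are

$$A_n=(1-a)I+aDW,\qquad\partial_bg_n=aD\mathbf 1,$$

where $D$ is the diagonal matrix of slopes of tanh. The arguments of tanh are bounded, so these slopes lie in $[\delta,1]$ for some $\delta>0$. This gives (E3). The function $\ln\operatorname{sech}^2$ is 2-Lipschitz, so $D(y)\le e^{2\|W\||x-y|}D(x)$. This gives (E2).

Put $\bar W=(1-a)I+aW$. Every $p$-step Jacobian lies between $\delta^p\bar W^p$ and $\bar W^p$. Order the strongly connected components of the graph of $\bar W$ so that $\bar W$ is block lower triangular, and split each component that contains a cycle into its cyclic classes. Let $p$ be a sufficiently large common multiple of their periods. Then $\bar W^p$ is block lower triangular for the refined partition. Its diagonal blocks are positive on the cyclic classes and zero on the vertices that lie on no cycle. This gives (E4). If some power of $\bar W$ is positive, one block suffices.

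In continuous time, the unit-time map sends $X$ into the cube of radius $1+e^{-1}$. By the variational equation, its derivative in $b$ is at least $\delta(1-e^{-1})\mathbf 1$, and its Jacobian lies between $e^{-1}e^{\delta W}$ and $e^{-1}e^{W}$. This gives (E1), (E3), and (E4) with $p=1$. Each entry of the Jacobian is uniformly Lipschitz in $x$, and is either identically zero or uniformly positive. This gives (E2). ■

The last lemma is an elementary form of the contraction theorem of Birkhoff (1957).

**Lemma A.1.** *Let $B_1,\dots,B_j$ have norm at most $L$ and all entries at least $1/L$. Put $\theta=1-L^{-4}$. If $B_j\cdots B_1z$ is neither strictly positive nor strictly negative, then*

$$|B_j\cdots B_1z|\le2\theta^j\,\|B_j\cdots B_1\|\,|z|.$$

**Proof.** Put $w^r=B_r\cdots B_1\mathbf 1$ and $z^r=B_r\cdots B_1z$, with $w^0=\mathbf 1$ and $z^0=z$. Every coordinate of $w^r$ is at least $L^{-2}|w^r|$. The vectors of ratios $f^r_i=z^r_i/w^r_i$ satisfy $f^r=\Pi_rf^{r-1}$, where

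$$(\Pi_r)_{il}=\frac{(B_r)_{il}\,w^{r-1}_l}{w^r_i}.$$

Each $\Pi_r$ is a stochastic matrix with all entries at least $L^{-4}$. It therefore multiplies the oscillation $\max f-\min f$ by at most $\theta$. So $f^j$ has oscillation at most $2\theta^j|z|$. By hypothesis $\min f^j\le0\le\max f^j$, and hence $|f^j|\le2\theta^j|z|$. The claim follows because $|w^j|=\|B_j\cdots B_1\|$. ■

## References

Araújo, V. (2000). Attractors and time averages for random maps. *Ann. Inst. H. Poincaré Anal. Non Linéaire*, *17*, 307–369.

Avila, A., & Krikorian, R. (2015). Monotonic cocycles. *Invent. Math.*, *202*, 271–331.

Birkhoff, G. (1957). Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.*, *85*, 219–227.

Buehner, M., & Young, P. (2006). A tighter bound for the echo state property. *IEEE Trans. Neural Networks*, *17*, 820–824.

Ceni, A., Ashwin, P., Livi, L., & Postlethwaite, C. (2020). The echo index and multistability in input-driven recurrent neural networks. *Physica D*, *412*, 132609.

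Chueshov, I. (2002). *Monotone Random Systems: Theory and Applications*. Lecture Notes in Mathematics 1779, Springer.

Elton, J. H. (1990). A multiplicative ergodic theorem for Lipschitz maps. *Stochastic Process. Appl.*, *34*, 39–47.

Flandoli, F., Gess, B., & Scheutzow, M. (2017). Synchronization by noise for order-preserving random dynamical systems. *Ann. Probab.*, *45*, 1325–1350.

Hirsch, M. W. (1985). Systems of differential equations that are competitive or cooperative II: Convergence almost everywhere. *SIAM J. Math. Anal.*, *16*, 423–439.

Hirsch, M. W. (1989). Convergent activation dynamics in continuous time networks. *Neural Networks*, *2*, 331–349.

Jaeger, H. (2001). The "echo state" approach to analysing and training recurrent neural networks. *GMD Report 148*.

Jäger, T. (2003). Quasiperiodically forced interval maps with negative Schwarzian derivative. *Nonlinearity*, *16*, 1239–1255.

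Kotani, S. (1984). Ljapunov indices determine absolutely continuous spectra of stationary random one-dimensional Schrödinger operators. In *Stochastic Analysis (Katata/Kyoto, 1982)*, North-Holland, 225–247.

Krengel, U. (1985). *Ergodic Theorems*. De Gruyter.

Manjunath, G., & Jaeger, H. (2013). Echo state property linked to an input: Exploring a fundamental characteristic of recurrent neural networks. *Neural Computation*, *25*, 671–696.

Pliss, V. A. (1972). On a conjecture of Smale. *Differ. Uravn.*, *8*, 268–282.

Poláčik, P., & Tereščák, I. (1992). Convergence to cycles as a typical asymptotic behavior in smooth strongly monotone discrete-time dynamical systems. *Arch. Rational Mech. Anal.*, *116*, 339–360.

Shen, W., & Yi, Y. (1998). Almost automorphic and almost periodic dynamics in skew-product semiflows. *Mem. Amer. Math. Soc.*, *136*(647).

Smale, S. (1976). On the differential equations of species in competition. *J. Math. Biol.*, *3*, 5–7.

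Yildiz, I. B., Jaeger, H., & Kiebel, S. J. (2012). Re-visiting the echo state property. *Neural Networks*, *35*, 1–9.
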